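\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\W}{W}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathsf Y}
\newcommand{\mm}{\mathfrak m}
\newcommand{\bb}{\mathfrak b}
\newcommand{\dd}{\,\mathrm d}

\title{The worst-case Wasserstein error of denoising diffusion probabilistic models for every variance schedule}
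\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case 2-Wasserstein error of the denoising diffusion probabilistic model (DDPM) under Lipschitz-type conditions on the score, up to constants that depend on neither the dimension $d$ nor the variance schedule.
Identify a schedule with a partition $0=t_{-1}<t_0<\dots<t_N=1$ with steps $h_i$, and put $\D_\gamma=\max_j(1-t_j)^{-\gamma}\sum_{i\ge j}h_i^2$.
(i) Under a uniform two-sided Lipschitz condition, the worst-case error of initialization and discretization has order $\sqrt d\,\D_{1/2}$.
(ii) The initialization term $\sqrt d\,t_0^{3/2}$ in a recent theorem of Koike can be replaced by the optimal term $\sqrt d\,t_0^2$, also for time-dependent Lipschitz constants. This answers a question raised in that work.
(iii) Under a one-sided Lipschitz condition, the worst-case error has order $\sqrt d\,\D_{3/2}$. In particular, the cosine schedule attains the rate $\sqrt d/N$ with no logarithmic factor and no early stopping.
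The proofs bound the Wasserstein length of a curve that deforms the F\"ollmer process into its Euler scheme on all steps simultaneously.

\medskip
\noindent\textit{Keywords}: cosine schedule, F\"ollmer process, initialization, lower bound, Poincar\'e inequality, weak error.
\end{abstract}

\section{Introduction}

Diffusion models generate samples from a distribution $P^*$ on $\R^d$ by removing noise from a Gaussian vector in a number of steps. Every step calls a learned score function, which is expensive. It is therefore important to know how the sampling error depends on the number of steps and on their placement. We study this question for the \emph{denoising diffusion probabilistic model} (DDPM) of \cite{SD15,HJA20}, in which the placement is specified by the variance schedule.

For the total variation distance and the Kullback--Leibler divergence, see \cite{CCL23,BDDD24,JZL25} and the references there. We work with the 2-Wasserstein distance, as in \cite{GNZ25,GSO25,BB25}. Bounds that are linear in the step size and in $\sqrt d$, up to logarithms, were obtained under various regularity conditions in \cite{AVD25,WW24,St26}, and more recently in \cite{ZPW26}. Other recent work treats the intrinsic dimension \cite{Hi26} and the choice of grids for deterministic samplers \cite{VD26}. For Gaussian targets, much finer information comes from explicit computations \cite{HMP26,PBM26}.

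The closest work to ours is that of Koike \cite{Ko26}, who views the DDPM as an Euler scheme for the F\"ollmer process on a grid $0<t_0<\dots<t_N=1-\delta$ with steps $h_i$. Suppose for the moment that the score and the mean of $P^*$ are known. Under a two-sided Lipschitz condition and $h_i\le\eta$, Theorem 3.1 of \cite{Ko26} gives an error of order $\sqrt d(t_0^{3/2}+\eta)$. The Gaussian lower bound in that paper has $t_0^2$ in place of $t_0^{3/2}$, and the correct power is left open. Under a one-sided condition and $h_i\le\eta\sqrt{1-t_{i+1}}$, Theorem 3.2 of \cite{Ko26} gives $\sqrt d(t_0^{3/2}+\eta\sqrt{\log(1/\delta)}+\sqrt\delta)$. For the cosine schedule of \cite{ND21}, this is at best $\sqrt{d\log N}/N$.

We close these gaps by finding the order of the worst-case error for \emph{each} schedule. First, we do so under a uniform two-sided condition (Theorems \ref{thm:two} and \ref{thm:lb}). Here Gaussian targets are not always the worst ones. Second, we show that $t_0^2$ is the correct initialization term in the time-dependent setting of \cite[Theorem 3.1]{Ko26}, with an explicit constant (Theorem \ref{thm:init}). Third, we find the worst-case order under the one-sided condition (Theorems \ref{thm:one} and \ref{thm:lb}). This removes the factor $\sqrt{\log(1/\delta)}$ without strengthening the condition on the steps (Corollary \ref{cor:es}).

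The argument of \cite{Ko26} couples the sampler with the F\"ollmer process and adds the squares of the local errors. We instead join the two laws by a curve and estimate its speed through test functions. This combines the backward equation method for weak errors \cite{TT90} with the dynamic description of $\W_2$ \cite{AGS08}; the latter was applied to Euler schemes, along the time variable, in \cite{AJK15}. The main point is that the errors from different dyadic scales of $1-t$ do not accumulate, even in squares. We bound them by products of two square-summable sequences, one attached to the target and one to the test function. In the one-sided case we use two further ideas from the literature: the evolution of the rescaled conditional covariance along the F\"ollmer process \cite{EMZ20}, and the approximate integration by parts satisfied by near-extremizers of a Poincar\'e inequality \cite{CF20}.

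Section \ref{sec:setting} describes the sampler and Section \ref{sec:main} states the results. The upper bounds are proved in Section \ref{sec:proof}. Appendix \ref{sec:app} contains the lower bounds and the computations for particular schedules.

\paragraph{Notation}
For a time $t\in[0,1]$ we write $\bar t:=1-t$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$. For matrices, $\langle A,B\rangle=\Tr(A^\top B)$, the identity is $I$, and $\preceq$ is the semidefinite order. For a random vector or matrix, $\|\cdot\|_2$ is the $L^2$-norm of its Euclidean or Frobenius norm. We write $\partial_a$ for the spatial derivative in the direction $a$, and $C_b^\infty$ for the bounded smooth functions with bounded derivatives of all orders. The 2-Wasserstein distance is $\W_2$; a random vector in its argument stands for its law.

\section{Setting}\label{sec:setting}

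Let $P^*$ have a finite second moment and mean $\mu$. For $0\le t<1$, let $\mathcal S_tP^*$ be the law of $\sqrt t\,\xi+\sqrt{1-t}\,\mathsf G$ for independent $\xi\sim P^*$ and $\mathsf G\sim N(0,I)$. Its Lebesgue density is $\pi_t$, and its density relative to $N(0,I)$ is $f_t$.

Fix $N\ge1$ and a grid
\[
0=t_{-1}<t_0<\dots<t_N=1-\delta,\qquad h_i:=t_{i+1}-t_i\quad(-1\le i<N).
\]
Note that $h_{-1}=t_0$: we count the initialization as one more step. Given $\hat\mu\in\R^d$ and approximations $\mathsf s_i$ of $\nabla\log\pi_{t_i}$, the DDPM sampler in the form of \cite{Ko26} is
\begin{equation}\label{eq:ddpm}
\Y_0\sim N(\sqrt{t_0}\hat\mu,I),\qquad
\Y_{i+1}=\frac{\Y_i+\beta_i\mathsf s_i(\Y_i)}{\sqrt{1-\beta_i}}+\sqrt{\beta_i}\,\mathsf G_i\quad(0\le i<N),
\end{equation}
where $\beta_i:=h_i/t_{i+1}$ and the $\mathsf G_i$ are independent standard Gaussian vectors, independent of $\Y_0$. Unless early stopping is mentioned, we take $\delta=0$.

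\subsection{Variance schedule}

For given $\delta$, the variance schedule $(\beta_i)\in(0,1)^N$ and the grid determine each other. Our bounds depend on the schedule through
\begin{equation}\label{eq:D}
\D_\gamma:=\max_{-1\le j<N}\frac1{(1-t_j)^\gamma}\sum_{i=j}^{N-1}h_i^2,\qquad\gamma\in\{1/2,\,3/2\}.
\end{equation}

\begin{example}[Constant schedule]
Here $\beta_i=\beta$ for all $i$, so that $t_0=(1-\beta)^N$.
\end{example}

\begin{example}[Cosine schedule \cite{ND21}]
For an offset $s\ge0$, put $t_i=\sin^2\frac{\pi i}{2N(1+s)}$ for $1\le i\le N$ and choose $t_0\in(0,t_1)$. A positive offset means early stopping, with $\sqrt\delta\le\pi s/2$.
\end{example}

\subsection{Assumption on the learned score}

As in Theorems 3.1 and 3.2 of \cite{Ko26}, the score error is measured along the sampler.
\begin{itemize}
\item[{[H]}] $\|\nabla\log\pi_{t_i}(\Y_i)-\mathsf s_i(\Y_i)\|_2\le\varepsilon_i$ for $0\le i<N$.
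\end{itemize}
The errors in the learned mean and the learned score enter through
\[
\mathcal E:=t_0|\mu-\hat\mu|+\sum_{i=0}^{N-1}\frac{h_i\varepsilon_i}{\sqrt{t_i}}.
\]
If $\varepsilon_i=\varepsilon(t_i)$ with $\varepsilon$ non-decreasing and $\max_i\beta_i\le3/4$, the sum is at most the quantity $2\int_{t_0}^{t_N}\varepsilon(s)s^{-1/2}\dd s$ used in \cite{Ko26}. We need neither restriction.

\section{Main results}\label{sec:main}

We start with a uniform two-sided condition. It holds, for example, for targets that are both weakly log-concave and semi-log-convex \cite[Lemmas 3.2 and 3.3]{Ko26}.

\begin{theorem}\label{thm:two}
Assume {\rm[H]}, and suppose that for a constant $L\ge0$,
\begin{equation}\label{eq:two}
-tLI\preceq\nabla^2\log f_t(x)\preceq tLI\qquad(0<t<1,\ x\in\R^d).
\end{equation}
Then, for every variance schedule,
\[
\W_2(\Y_N,P^*)\le e^L\mathcal E+C_LL\sqrt d\,\D_{1/2},
\]
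where $C_L$ depends only on $L$ and is non-decreasing in $L$.
\end{theorem}
\begin{proof}See Section \ref{pr:two}.\end{proof}

If $h_i\le\eta$ for $i\ge0$, then $\D_{1/2}\le t_0^2+\eta$, so the initialization term is quadratic in $t_0$. The next result gives this improvement for time-dependent $L$, with the same exponential factor as in \cite[Theorem 3.1]{Ko26}.

\begin{theorem}\label{thm:init}
Assume {\rm[H]}, $t_0\le1/2$ and $h_i\le\eta$ for $i\ge0$. Suppose that \eqref{eq:two} holds with $L=L(t)$, where $L:(0,1)\to[0,\infty)$ is non-decreasing and square-integrable. With $\lambda:=\int_{t_0}^1L(s)\dd s$,
\[
\W_2(\Y_N,P^*)\le e^{\lambda}\Bigg\{\mathcal E+27\sqrt{1+\lambda}\,L(t_0)\sqrt d\,t_0^2+\sqrt d\,\eta\sqrt{\int_{t_0}^1L(s)^2\dd s}\Bigg\}.
\]
\end{theorem}
\begin{proof}See Section \ref{pr:init}.\end{proof}

\begin{rmk}[Initialization]
As noted in \cite{Ko26}, on the basis of \cite[Proposition 7]{BB25}, the distance between the exact and approximate laws of the F\"ollmer process at time $t_0$ really is of order $\sqrt d\,t_0^{3/2}$. The additional factor $\sqrt{t_0}$ comes from smoothing by the later dynamics.
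\end{rmk}

We now drop the lower bound in \eqref{eq:two}. The target may then have a discontinuous density or no density at all.

\begin{theorem}\label{thm:one}
Assume {\rm[H]}. Suppose that a non-decreasing function $L:(0,1)\to[0,\infty)$ satisfies
\begin{equation}\label{eq:one}
\nabla^2\log f_t(x)\preceq tL(t)I\quad(0<t<1,\ x\in\R^d),\qquad
\Lambda:=\int_0^1L(t)\log\frac e{1-t}\dd t<\infty.
\end{equation}
Then, for every variance schedule,
\[
\W_2(\Y_N,P^*)\le e^{\int_0^1L}\,\mathcal E+C_\Lambda\sqrt d\,\D_{3/2},
\]
where $C_\Lambda$ depends only on $\Lambda$.
\end{theorem}
\begin{proof}See Section \ref{pr:one}.\end{proof}

\begin{rmk}[Scope]
The condition $\Lambda<\infty$ is slightly stronger than integrability of $L$. It holds whenever $\int_0^1L^p<\infty$ for some $p>1$. It therefore covers weakly log-concave targets and both classes of \cite{AVD25}, for which $L$ can be taken constant \cite[Section 3]{Ko26}. It also covers Assumption 2 of \cite{VD26}, which gives $L(t)=O((1-t)^{-a})$ with $a<1$. We have not optimized $C_L$ and $C_\Lambda$. We do not treat the other two settings of \cite{Ko26}, namely score errors measured under $\mathcal S_tP^*$ and general log-concave targets.
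\end{rmk}

Theorems \ref{thm:two} and \ref{thm:one} are sharp for each schedule and each dimension.

\begin{theorem}\label{thm:lb}
Fix $d\ge1$ and any variance schedule.
\begin{itemize}
\item[\rm(a)] For every $L>0$ there is a target satisfying \eqref{eq:two} for which the sampler with exact scores and $\hat\mu=\mu$ has
\[
\W_2(\Y_N,P^*)\ge c\,(L\wedge1)\sqrt d\,\D_{1/2},
\]
where $c>0$ is a universal constant.
\item[\rm(b)] There is a Gaussian target satisfying \eqref{eq:one} with $L\equiv0$ for which the sampler with exact scores and $\hat\mu=\mu$ has $\W_2(\Y_N,P^*)\ge\sqrt d\,\D_{3/2}/60$.
\item[\rm(c)] Let $P^*=N(\mu,I)$, which satisfies \eqref{eq:two} with $L=0$. For all $\hat\mu$ and $\varepsilon_i\ge0$ there are scores satisfying {\rm[H]} with $\W_2(\Y_N,P^*)=\mathcal E$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{pr:lb}.\end{proof}

The worst-case errors over the two classes are thus of order $\mathcal E+\sqrt d\,\D_{1/2}$ (for fixed $L>0$) and $\mathcal E+\sqrt d\,\D_{3/2}$, respectively.

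\begin{rmk}[Gaussian targets]
By \eqref{eq:gauss} below, Gaussian targets satisfying \eqref{eq:two} have error $O(\sqrt d\sum_ih_i^2)$ when $L$ is fixed and $\mathcal E=0$. If the last step has length $h$ and all others tend to zero, this is $O(\sqrt d\,h^2)$, while $\D_{1/2}\ge h^{3/2}$. Part (a) therefore requires non-Gaussian targets.
\end{rmk}

The quantities $\D_\gamma$ are easy to evaluate.

\begin{proposition}\label{prop:sch}
{\rm(a)} Every schedule has $\D_{3/2}\ge\D_{1/2}\ge1/(N+1)$.

{\rm(b)} If $h_i\le\eta(1-t_i)^{\gamma-1/2}$ for all $i\ge0$, then $\D_\gamma\le t_0^2+\eta$.

{\rm(c)} For the constant schedule, $\D_{1/2}$ and $\D_{3/2}$ are within a factor $2$ of $t_0^2+\beta$ and $t_0^2+\sqrt\beta$, respectively.

{\rm(d)} The cosine schedule has $h_i\le(\pi/N)\sqrt{1-t_i}$ for $i\ge0$. With zero offset, $\D_{3/2}\le5/N$.
\end{proposition}
\begin{proof}See Appendix \ref{pr:sch}.\end{proof}

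So, when $\mathcal E=0$, the cosine schedule with zero offset is optimal among all schedules, up to a constant, for both classes. For comparison with \cite[Theorem 3.2]{Ko26}, we also record a version with early stopping.

\begin{corollary}[Early stopping]\label{cor:es}
Assume {\rm[H]}, \eqref{eq:one}, $0\le\delta\le1/2$ and $h_i\le\eta\sqrt{1-t_i}$ for $i\ge0$. Then
\[
\W_2(\Y_N,P^*)\le\sqrt2\,e^{\int_0^1L}\,\mathcal E+C'_\Lambda\sqrt d\,\big(t_0^2+\eta+\sqrt\delta\big)+\delta|\mu|,
\]
where $C'_\Lambda$ depends only on $\Lambda$.
\end{corollary}
\begin{proof}See Appendix \ref{pr:es}.\end{proof}

For the cosine schedule with offset $O(1/N)$, the middle term is $O(\sqrt d/N)$.

\section{Proofs of the main results}\label{sec:proof}

Throughout this section, $\delta=0$ and \eqref{eq:one} holds. This is the case in Theorems \ref{thm:two}--\ref{thm:one}; for constant $L$ we have $\Lambda=2L$. We write $x\lesssim y$ or $x\le Cy$ with $C$ a non-decreasing function of $\Lambda$ alone. Set $L(0):=L(0+)$ and
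\[
L^*(t):=\frac{2e^{2\Lambda}}{\bar t}\int_t^1L(r)\dd r.
\]
Then $L^*\ge L$, the function $L^*$ is non-decreasing, and $\bar tL^*(t)$ is non-increasing. Monotonicity of $L$, Fubini's theorem and $e^x\le1+xe^x$ give
\begin{equation}\label{eq:Lstar}
\bar tL(t)\le\Lambda,\qquad \bar tL^*(t)\lesssim1,\qquad\int_0^1L^*\lesssim1,\qquad e^{2\int_t^1L}\le1+\bar tL^*(t).
\end{equation}

\subsection{The F\"ollmer process and the derivatives of its drift}

We recall some standard facts; see \cite[Section 4.1]{Ko26} and \cite{Ko26b}. Under \eqref{eq:one}, $\int e^{a|y|^2}P^*(\mathrm dy)<\infty$ for some $a>0$ \cite[Lemma 3.4]{Ko26}. Hence
\[
F(t,x):=\bar t^{-d/2}\int\exp\Big(\frac{|y|^2}2-\frac{|y-x|^2}{2\bar t}\Big)P^*(\mathrm dy)
\]
is a smooth solution of the backward heat equation on $[0,1)\times\R^d$. For $t>0$ it equals $f_t(x/\sqrt t)$. Let $P^*_{t,x}$ be the probability measure obtained by normalizing the integrand, and put
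\[
v:=\nabla\log F,\qquad A:=\nabla v,\qquad\Gamma:=I+\bar tA,\qquad H:=L^*(t)I-A.
\]
If $\xi\sim P^*_{t,x}$ and $\zeta:=\xi-\E\xi$, differentiation gives
\begin{equation}\label{eq:cum}
v=\frac{\E\xi-x}{\bar t},\qquad\Gamma=\frac{\E[\zeta\zeta^\top]}{\bar t},\qquad\partial_aA=\frac{\E[(a\cdot\zeta)\zeta\zeta^\top]}{\bar t^{\,3}}.
\end{equation}
In particular, $v(0,0)=\mu$, and $\partial_aA$ is the Jacobian of $x\mapsto A(t,x)a$. Also,
\begin{equation}\label{eq:A}
-\bar t^{-1}I\preceq A\preceq L(t)I.
\end{equation}
So $\Gamma$ and $H$ are commuting positive semidefinite matrices, with $\|\Gamma\|_{op}\lesssim1$ and $\|A\|_{op}+\|H\|_{op}\lesssim1/\bar t$. Condition \eqref{eq:two} says that $\|A\|_{op}\le L$. For $\mathcal G:=\partial_t+v\cdot\nabla+\frac12\Delta$, the heat equation yields
\begin{equation}\label{eq:pde}
\mathcal Gv=0,\qquad\mathcal GA=-A^2,\qquad\mathcal G\Gamma=-A\Gamma=(\Gamma-\Gamma^2)/\bar t.
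\end{equation}

The F\"ollmer process solves
\begin{equation}\label{eq:sde}
\mathrm dX_t=v(t,X_t)\dd t+\mathrm dW_t,\qquad X_0=0,
\end{equation}
where $W$ is a Brownian motion with filtration $(\F_t)$. Started from $x$ at time $s$, the solution is a Brownian bridge to an endpoint with law $P^*_{s,x}$. Its transition kernels are
\begin{equation}\label{eq:kernel}
K_{s,t}(x,\mathrm dy)=\frac{F(t,y)}{F(s,x)}N(x,(t-s)I)(\mathrm dy)\quad(t<1),\qquad K_{s,1}(x,\cdot)=P^*_{s,x}.
\end{equation}
They form an exponential family with parameter $x/(t-s)$. Thus, for $y\sim K_{s,t}(x,\cdot)$ and bounded $f$,
\begin{equation}\label{eq:expfam}
\nabla K_{s,t}f(x)=\frac{\Cov(f(y),y)}{t-s},\qquad
\nabla^2K_{s,t}f(x)=\frac{\Cov\big(f(y),(y-\E y)(y-\E y)^\top\big)}{(t-s)^2}.
\end{equation}
The following lemma is the usual consequence of a one-sided bound on the drift; compare \cite{MS24}.

\begin{lemma}\label{lem:poinc}
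For $0\le s<t\le1$, the kernel $K_{s,t}$ expands $\W_2$ by a factor of at most $e^{\int_s^tL}$. Each $K_{s,t}(x,\cdot)$ satisfies the Poincar\'e inequality $\Var f\le(t-s)e^{2\int_s^tL}\E|\nabla f|^2$.
\end{lemma}
\begin{proof}
Let $t<1$. By \eqref{eq:A}, the Jacobian $J_{r,t}$ of the flow of \eqref{eq:sde} has norm at most $e^{\int_r^tL}$. This gives the first claim. The Clark--Ocone formula gives $\Var f(X_t)\le\int_s^t\E|J_{r,t}^\top\nabla f(X_t)|^2\dd r$ for $f\in C_b^\infty$. Let $t\uparrow1$ to include the endpoint. The inequality extends to polynomials by truncation.
\end{proof}

In particular, the centered moments of $P^*_{t,x}$ are bounded uniformly in $(t,x)$. The higher derivatives of $v$ are rescaled cumulants, so all spatial derivatives of $v$ of order at least one are bounded on $[0,S]\times\R^d$ for $S<1$. This justifies the differentiations under expectations below. The next two lemmas give dimension-free bounds on $\nabla A$.

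\begin{lemma}\label{lem:third}
For every $a\in\R^d$ and every $d\times d$ matrix $M$,
\begin{equation}\label{eq:third}
|\langle M,\partial_a\Gamma\rangle|\lesssim|H^{1/2}a|\;\|(M+M^\top)\Gamma^{1/2}\|_F.
\end{equation}
In particular, $\|\partial_a\Gamma\|_F\lesssim|a|/\sqrt{\bar t}$.
\end{lemma}
\begin{proof}
We use the deficit in the Poincar\'e inequality, in the spirit of \cite{CF20}. Put $\kappa:=\bar t(1+\bar tL^*(t))\lesssim\bar t$. By Lemma \ref{lem:poinc} and \eqref{eq:Lstar}, the bilinear form
\[
\mathcal Q(f,g):=\kappa\E[\nabla f\cdot\nabla g]-\Cov(f,g)
\]
under $P^*_{t,x}$ is positive semidefinite. Take $f=a\cdot\zeta$ and $g=\zeta^\top M\zeta$. Since $\E\nabla g=0$, \eqref{eq:cum} gives
\[
\mathcal Q(f,g)=-\bar t^{\,2}\langle M,\partial_a\Gamma\rangle,\qquad
\mathcal Q(f,f)=\bar t^{\,2}a^\top Ha,\qquad
\mathcal Q(g,g)\le\kappa\bar t\,\|(M+M^\top)\Gamma^{1/2}\|_F^2.
\]
Now apply the Cauchy--Schwarz inequality to $\mathcal Q$.
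\end{proof}

\begin{lemma}\label{lem:third2}
Under \eqref{eq:two} with constant $L$, we have $\|\partial_aA\|_F\lesssim L|a|/\sqrt{\bar t}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:poinc}, the covariance matrix of $K_{t,r}(x,\cdot)$ has operator norm $\lesssim r-t$. Applying \eqref{eq:expfam} to each component of a bounded vector field $G$, we get $\|\nabla K_{t,r}G\|_F\lesssim(r-t)^{-1/2}\sup|G|$. By \eqref{eq:pde}, for $t<T<1$,
\[
A(t,\cdot)a=K_{t,T}[A(T,\cdot)a]+\int_t^TK_{t,r}[A(r,\cdot)^2a]\dd r.
\]
Take Jacobians and let $T\uparrow1$.
\end{proof}

\subsection{Abstract error bounds}

The $i$-th Euler step for \eqref{eq:sde} is $x\mapsto x+h_iv(t_i,x)+W_{t_{i+1}}-W_{t_i}$. For $-1\le n\le N$, let $\nu_n$ be the law at time $1$ of the process that starts from $0$ at time $0$, makes Euler steps until $t_n$, and then follows \eqref{eq:sde}. Thus $\nu_{-1}=P^*$. The first lemma is the coupling estimate of \cite[Section 4.2]{Ko26}; we include its short proof.

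\begin{lemma}\label{lem:strong}
Under {\rm[H]}, $\W_2(\Y_N,\nu_N)\le e^{\int_{t_0}^1L}\mathcal E$. Moreover, for $-1\le n<n'\le N$,
\[
\W_2(\nu_n,\nu_{n'})^2\le e^{2\int_{t_0}^1L}\,d\sum_{i=n}^{n'-1}\int_{t_i}^{t_{i+1}}(t_{i+1}-r)^2\sup_x\|A(r,x)\|_{op}^2\dd r.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:A} and $h_i\le\bar t_i$, the $i$-th Euler step is $(1+h_iL(t_i))$-Lipschitz. The sequence $\sqrt{t_i}\Y_i$ starts from $N(t_0\hat\mu,t_0I)$ instead of $N(t_0\mu,t_0I)$. It follows the Euler recursion with the extra term $h_it_i^{-1/2}(\mathsf s_i-\nabla\log\pi_{t_i})(\Y_i)$. The first claim follows by using the same noise and the triangle inequality.

For a solution $X$ of \eqref{eq:sde} on $[t_i,t_{i+1}]$, set $\Xi_r:=X_r+(t_{i+1}-r)v(r,X_r)$. Since $\mathcal Gv=0$,
\begin{equation}\label{eq:Xi}
\mathrm d\Xi_r=\big(I+(t_{i+1}-r)A(r,X_r)\big)\dd W_r.
\end{equation}
Also $\Xi_r\to X_{t_{i+1}}$ as $r\uparrow t_{i+1}$; when $t_{i+1}=1$ this holds because $\Xi_r=\E[X_1\mid\F_r]$. So an exact step is an Euler step plus $\int_{t_i}^{t_{i+1}}(t_{i+1}-r)A\dd W_r$, which is orthogonal to the past. The squared $L^2$-distance between the two chains is therefore multiplied by at most $e^{2h_iL(t_i)}$ and increased by the variance of this integral. Iterate from $t_n$, where the distance is zero, to $t_{n'}$, and then use Lemma \ref{lem:poinc}.
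\end{proof}

The second lemma is a standard way to pass from test functions to $\W_2$.

\begin{lemma}\label{lem:dual}
Let $(P_\theta)_{\theta\in[0,1]}$ be probability measures with finite second moments. Suppose that
\[
|P_{\theta'}\varphi-P_\theta\varphi|\le K\int_\theta^{\theta'}\|\nabla\varphi\|_{L^2(P_\vartheta)}\dd\vartheta
\]
for all $\theta<\theta'$ and $\varphi\in C_b^\infty$. Then $\W_2(P_0,P_1)\le K$.
\end{lemma}
\begin{proof}
The curve is weakly continuous. For $\psi\in C_c^\infty((0,1)\times\R^d)$, telescoping $P_\theta\psi(\theta,\cdot)$ along partitions of vanishing mesh gives
\[
\Big|\iint\partial_\theta\psi\dd P_\theta\dd\theta\Big|\le K\Big(\iint|\nabla\psi|^2\dd P_\theta\dd\theta\Big)^{1/2}.
\]
By the Riesz theorem, there is a vector field $V$ with $\iint|V|^2\dd P_\theta\dd\theta\le K^2$ and $\partial_\theta P_\theta+\operatorname{div}(V_\theta P_\theta)=0$ in distributions. Such a curve satisfies $\W_2(P_\theta,P_{\theta'})\le\int_\theta^{\theta'}\|V_\vartheta\|_{L^2(P_\vartheta)}\dd\vartheta$ on $(0,1)$ by \cite[Theorem 8.3.1]{AGS08}. Lower semicontinuity of $\W_2$ extends this to the endpoints.
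\end{proof}

\subsection{Interpolation between the F\"ollmer process and its Euler scheme}\label{sec:interp}

Fix $n\ge0$, a horizon $S\in[t_n,1)$ and $\varphi\in C_b^\infty$. We may also take $S=1$ if $v$ extends smoothly to $t=1$ with bounded spatial derivatives. For $\theta\in[0,1]$ and $-1\le i<n$, put
\[
s_i:=t_{i+1}-\theta h_i,\qquad\T:=[0,S]\setminus\bigcup_{i<n}(s_i,t_{i+1}),\qquad\underline r:=\max\{q\in\T:q\le r\}.
\]
We call the intervals $(s_i,t_{i+1})$ \emph{gaps}. Define
\[
\mathrm dX^\theta_r=v(\underline r,X^\theta_{\underline r})\dd r+\mathrm dW_r,\qquad X_0^\theta=0.
\]
This process follows \eqref{eq:sde} on $\T$ and crosses each gap by one Euler step. It is Markov along $\T$. Continued to time $1$, it has law $P^*$ for $\theta=0$ and law $\nu_n$ for $\theta=1$.

Now let $0<\theta<1$. Set $g(s_i):=\theta h_i$ and $g:=0$ elsewhere on $\T$. Let $\mm$ be the image of Lebesgue measure on $[0,S]$ under $r\mapsto\underline r$. It is Lebesgue measure on $\T$ plus atoms of mass $g(s_i)$ at the points $s_i$. For $s\le t$ in $\T$ and non-decreasing $\chi\ge0$,
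\begin{equation}\label{eq:m}
\mm([s,t))=t-s,\qquad\int\chi\dd\mm\le\int_0^S\chi(r)\dd r.
\end{equation}
We write $A_r,\Gamma_r,H_r$ for the values at $(r,X_r^\theta)$, and $B_r:=I+g(r)A_r$. By \eqref{eq:A}, $0\preceq B_r\preceq(1+g(r)L(r))I$. Hence the Jacobian $J_{s,t}:=\partial X^\theta_t/\partial X^\theta_s$, for $s\le t$ in $\T$, has norm at most $e^\Lambda$.

For $r\in\T$, let $u(r,x):=\E[\varphi(X_S^\theta)\mid X_r^\theta=x]$, and put
\[
p_r:=\nabla u(r,X_r^\theta),\quad Z_r:=\nabla^2u(r,X_r^\theta),\quad
p_r^+:=\E[p_{r+g(r)}\mid\F_r],\quad Z_r^+:=\E[Z_{r+g(r)}\mid\F_r].
\]
Then $p_S=\nabla\varphi(X_S^\theta)$ and $p_r=\E[J_{r,S}^\top p_S\mid\F_r]$, so $\|p_r^+\|_2\lesssim\|p_S\|_2$. On the intervals of $\T$ we have $\mathcal Gu=0$, and therefore
\begin{equation}\label{eq:cont}
\mathrm dp_r=-A_rp_r\dd r+Z_r\dd W_r,\qquad
\mathrm dZ_r=-(A_rZ_r+Z_rA_r+\partial_{p_r}A_r)\dd r+\mathrm d(\text{martingale}).
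\end{equation}
At $r=s_i$, differentiating the Euler step gives
\begin{equation}\label{eq:gap}
p_r=B_rp_r^+,\qquad Z_r=B_rZ_r^+B_r+g(r)\,\partial_{p_r^+}A_r.
\end{equation}

\begin{lemma}\label{lem:deriv}
The map $\theta\mapsto\E\varphi(X_S^\theta)$ is Lipschitz on $[0,1]$, and for $0<\theta<1$,
\[
\frac{\mathrm d}{\mathrm d\theta}\E\varphi(X_S^\theta)=-\theta\sum_{i=-1}^{n-1}h_i^2\E\langle M_i,Z_{t_{i+1}}\rangle,\qquad
M_i:=A_{s_i}+\frac{\theta h_i}2A_{s_i}^2.
\]
\end{lemma}
\begin{proof}
Let $K_i^\theta$ be the kernel of $X^\theta$ from $t_i$ to $t_{i+1}$, and let $\mathcal P$ be the Brownian semigroup. For $f\in C_b^\infty$, we have $K_i^\theta f(x)=\E\mathcal P_{t_{i+1}-s_i}f(\Xi_{s_i})$, with $\Xi$ as in \eqref{eq:Xi} and $X_{t_i}=x$. It\^o's formula gives
\[
\frac{\mathrm d}{\mathrm dr}\E\mathcal P_{t_{i+1}-r}f(\Xi_r)
=\frac12\E\big\langle(I+(t_{i+1}-r)A(r,X_r))^2-I,\ \mathcal P_{t_{i+1}-r}\nabla^2f(\Xi_r)\big\rangle.
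\]
Since $\mathrm ds_i/\mathrm d\theta=-h_i$,
\[
\partial_\theta K_i^\theta f(x)=-\theta h_i^2\E\big[\langle M_i,\nabla^2f(X^\theta_{t_{i+1}})\rangle\mid X^\theta_{t_i}=x\big].
\]
This function is bounded and jointly continuous in $(\theta,x)$. The claim follows from the telescoping identity
\[
\E\varphi(X_S^{\theta'})-\E\varphi(X_S^\theta)=\sum_{i<n}\E\big[(K_i^{\theta'}-K_i^\theta)u(t_{i+1},\cdot)(X^{\theta'}_{t_i})\big],
\]
in which $u$ corresponds to $\theta$, and from the weak continuity of the law of $X_{t_i}^{\theta'}$ in $\theta'$.
\end{proof}

\begin{lemma}[Energy estimate]\label{lem:energy}
Let $c(r)^2:=\|Z_r^+\|_2^2+\|H_r^{1/2}p_r^+\|_2^2$. Then $\int c^2\dd\mm\lesssim\|p_S\|_2^2$.
\end{lemma}
\begin{proof}
At $r=s_i$, write $g=g(r)$. Gaussian integration by parts gives $\E[p_{r+g}(W_{r+g}-W_r)^\top\mid\F_r]=gZ_r^+$. By Bessel's inequality, $\E[|p_{r+g}|^2\mid\F_r]\ge|p_r^+|^2+g\|Z_r^+\|_F^2$. Combining this with \eqref{eq:gap} on the gaps and \eqref{eq:cont} elsewhere, we obtain
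\[
\|p_S\|_2^2\ge\int\E\Big[\|Z_r^+\|_F^2-p_r^+\cdot(2A_r+g(r)A_r^2)p_r^+\Big]\mm(\mathrm dr).
\]
An eigenvalue $\alpha$ of $A_r$ satisfies $0\le1+g(r)\alpha\le1+\Lambda$, so $\alpha(1+g(r)\alpha)\le(1+\Lambda)L^*(r)$. Hence
\[
-(2A_r+g(r)A_r^2)\succeq H_r-(2+\Lambda)L^*(r)I.
\]
It remains to use $\|p_r^+\|_2\lesssim\|p_S\|_2$ and $\int L^*\dd\mm\lesssim1$.
\end{proof}

Finally, let $w_r:=v(\underline r,X^\theta_{\underline r})-v(r,X_r^\theta)$, which vanishes on $\T$. For smooth $G$,
\begin{equation}\label{eq:ito}
\mathrm dG(r,X_r^\theta)=(\mathcal GG+\partial_{w_r}G)\dd r+\sum_{k=1}^d\partial_{x_k}G\dd W_r^k.
\end{equation}
Taking $G=v$ gives $\mathrm dw_r=-A_rw_r\dd r-A_r\dd W_r$ on each gap. If $\|A\|_{op}\le a$ on that gap, Gronwall's inequality yields
\begin{equation}\label{eq:w}
\E\big[|w_r|^2\mid\F_{\underline r}\big]^{1/2}\le a\,e^{a(r-\underline r)}\sqrt{d(r-\underline r)}.
\end{equation}

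\subsection{Proof of Theorem \ref{thm:two}}\label{pr:two}

Under \eqref{eq:two}, both factors in Lemma \ref{lem:deriv} are close to martingales. Put $\tilde Z_r:=\E[Z_S\mid\F_r]$ and $\tilde A_r:=\E[A_S\mid\F_r]$.

\begin{lemma}\label{lem:mart}
Under \eqref{eq:two} with constant $L$, for $s\in\T$,
\[
\|Z_s^+-\tilde Z_s\|_2\lesssim L\|p_S\|_2,\qquad\|A_s-\tilde A_s\|_2\lesssim L\sqrt d\,\bar s.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:cont} and \eqref{eq:gap}, $Z_s-\tilde Z_s=\E[\int_{[s,S)}U_r\,\mm(\mathrm dr)\mid\F_s]$, where
\[
U_r=A_rZ_r^++Z_r^+A_r+g(r)A_rZ_r^+A_r+\partial_{p_r^+}A_r.
\]
Lemma \ref{lem:third2} gives $\|U_r\|_2\lesssim L(c(r)+\bar r^{-1/2}\|p_S\|_2)$. Thus $\|Z_s-\tilde Z_s\|_2\lesssim L\|p_S\|_2$ by Lemma \ref{lem:energy} and \eqref{eq:m}. Applying this at $s+g(s)$ and conditioning on $\F_s$ proves the first bound.

For $r\ge s$ we have $\underline r\ge s$, so $\|w_r\|_2\lesssim\sqrt{d\bar s}$ by \eqref{eq:w}. Then \eqref{eq:ito} with $G=A$ and Lemma \ref{lem:third2} give
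\[
\|A_s-\tilde A_s\|_2\lesssim\int_s^S\Big(L^2\sqrt d+L\sqrt{d\bar s/\bar r}\Big)\dd r\lesssim L\sqrt d\,\bar s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Write $\D=\D_{1/2}$. Since $\bar s_j\ge\theta\bar t_j$,
\begin{equation}\label{eq:tail}
\theta\sum_{i\ge j}h_i^2\le\theta\D\sqrt{\bar t_j}\le\D\sqrt{\bar s_j}.
\end{equation}
Take $n=N-1$ and $S=(1+t_n)/2$, so that $S-s_j\ge\bar s_j/2$ for $j<n$. Lemmas \ref{lem:energy} and \ref{lem:mart} give $\int\|\tilde Z_r\|_2^2\,\mm(\mathrm dr)\lesssim\|p_S\|_2^2$.

Let $z_j$ and $a_j$ be the martingale differences of $(\tilde Z_{s_j})_j$ and $(\tilde A_{s_j})_j$, with $z_{-1}:=\tilde Z_{s_{-1}}$ and $a_{-1}:=\tilde A_{s_{-1}}$. As $\|\tilde Z_r\|_2^2\ge\sum_{j:s_j\le r}\|z_j\|_2^2$, \eqref{eq:m} gives
\begin{equation}\label{eq:sq}
\sum_j\bar s_j\|z_j\|_2^2\lesssim\|p_S\|_2^2,\qquad\text{while}\qquad\sum_j\|a_j\|_2^2\le\|A_S\|_2^2\le L^2d.
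\end{equation}
In particular, $\sqrt{\bar s_i}\|\tilde Z_{s_i}\|_2\lesssim\|p_S\|_2$. Also, $\|M_i\|_F\lesssim L\sqrt d$, and $\|M_i-\tilde A_{s_i}\|_2\lesssim L\sqrt d\,\bar s_i$ by Lemma \ref{lem:mart} and $\theta h_i\le\bar s_i$. Since $M_i$ is $\F_{s_i}$-measurable, it follows that
\[
\big|\E\langle M_i,Z_{t_{i+1}}\rangle-\E\langle\tilde A_{s_i},\tilde Z_{s_i}\rangle\big|
\le\|M_i\|_2\|Z^+_{s_i}-\tilde Z_{s_i}\|_2+\|M_i-\tilde A_{s_i}\|_2\|\tilde Z_{s_i}\|_2
\lesssim L\sqrt d\,\|p_S\|_2.
\]
By orthogonality of martingale differences, \eqref{eq:tail} and \eqref{eq:sq},
\begin{align*}
\Big|\theta\sum_{i<n}h_i^2\E\langle\tilde A_{s_i},\tilde Z_{s_i}\rangle\Big|
&=\Big|\sum_{j<n}\Big(\theta\sum_{i=j}^{n-1}h_i^2\Big)\E\langle a_j,z_j\rangle\Big|\\
&\le\D\sum_{j<n}\|a_j\|_2\sqrt{\bar s_j}\|z_j\|_2\lesssim L\sqrt d\,\D\|p_S\|_2.
\end{align*}
As $\sum_ih_i^2\le\D$, the derivative in Lemma \ref{lem:deriv} is $\lesssim L\sqrt d\,\D\|p_S\|_2$ in absolute value. Lemma \ref{lem:dual} at time $S$, followed by Lemma \ref{lem:poinc}, gives $\W_2(P^*,\nu_{N-1})\lesssim L\sqrt d\,\D$. By Lemma \ref{lem:strong},
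\[
\W_2(\nu_{N-1},\nu_N)\lesssim L\sqrt d\,h_{N-1}^{3/2}\le L\sqrt d\,\D,\qquad\W_2(\nu_N,\Y_N)\le e^L\mathcal E.
\]
The triangle inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:init}}\label{pr:init}

Lemma \ref{lem:strong} bounds $\W_2(\Y_N,\nu_0)$ by the first and third terms in the theorem. It remains to show that
\begin{equation}\label{eq:initaim}
\W_2(\nu_0,P^*)\le27e^\lambda\sqrt{1+\lambda}\,L(t_0)\sqrt d\,t_0^2.
\end{equation}
If $t_0L(t_0)>1$, then $1/t_0<L(t_0)\le2\lambda$. In this case \eqref{eq:initaim} follows from the bound $e^\lambda L(t_0)\sqrt d\,t_0^{3/2}$ of Lemma \ref{lem:strong}.

Otherwise, use Section \ref{sec:interp} with $n=0$ and $S=t_0+\tau$, where $\tau:=\bar t_0/(2+2\lambda)$. Then $\|M_{-1}\|_F\le\frac32L(t_0)\sqrt d$. By monotonicity, $\int_{t_0}^SL\le\tau\lambda/\bar t_0\le1/2$, so $K_{t_0,S}(x,\cdot)$ has Poincar\'e constant at most $e\tau$. Let $y$ have this law. For symmetric $M$, two applications of the Poincar\'e inequality give
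\[
\Var\big[(y-\E y)^\top M(y-\E y)\big]\le4(e\tau)^2\|M\|_F^2.
\]
A third application, to $\varphi$, and \eqref{eq:expfam} yield
\[
|\langle M,\nabla^2K_{t_0,S}\varphi(x)\rangle|\le2e^{3/2}\tau^{-1/2}\|M\|_F\big(K_{t_0,S}|\nabla\varphi|^2(x)\big)^{1/2}.
\]
Here $K_{t_0,S}\varphi=u(t_0,\cdot)$ and $\tau^{-1/2}\le2\sqrt{1+\lambda}$. So the derivative in Lemma \ref{lem:deriv} is at most $6e^{3/2}\sqrt{1+\lambda}\,L(t_0)\sqrt d\,t_0^2\|p_S\|_2$ in absolute value. Since $6e^{3/2}<27$, Lemmas \ref{lem:dual} and \ref{lem:poinc} give \eqref{eq:initaim}.\qed

\subsection{Proof of Theorem \ref{thm:one}}\label{pr:one}

Write $\D=\D_{3/2}$, and let $n\ge-1$ be the smallest index with $\bar t_n<16\D^2$. Taking $j=N-1$ in \eqref{eq:D} shows that $\bar t_{N-1}\le\D^2$, so $n<N$. Since $(t_{i+1}-r)\|A(r,x)\|_{op}\lesssim1$, Lemma \ref{lem:strong} gives $\W_2(\nu_n,\nu_N)\lesssim\sqrt{d\bar t_n}\lesssim\sqrt d\,\D$. It therefore suffices to prove
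\begin{equation}\label{eq:aim}
\W_2(\nu_n,P^*)\lesssim\sqrt d\,\D.
\end{equation}
We may assume $n\ge0$. We use Section \ref{sec:interp} with this $n$ and any $S\in(t_n,1)$.

For $i<n$ we have $h_i^2\le\D\bar t_i^{3/2}\le\bar t_i^2/4$. Hence
\begin{equation}\label{eq:double}
\bar t_{i+1}\ge\bar t_i/2\quad(i<n),\qquad1-\underline r\le2\bar r\quad(0\le r\le S).
\end{equation}
Define the dyadic blocks $\mathcal B_k:=\{r:2^{-k-1}<\bar r\le2^{-k}\}$ for $k\ge0$. Then
\begin{equation}\label{eq:block}
\sum_{i:t_i\in\mathcal B_k}h_i^2\le\D\,2^{-3k/2},\qquad\sum_{i:t_i\in\mathcal B_k}h_i\le2^{-k},\qquad\mm(\mathcal B_k)\le2^{-k}.
\end{equation}
By the Cauchy--Schwarz inequality, $\sum_{t_i\in\mathcal B_k}(h_i/\bar t_i)^{3/2}\lesssim(\D2^{k/2})^{1/2}$. Indices $i<n$ occur only in blocks with $\D2^{k/2}\le1/4$. Summing the geometric series, we get
\begin{equation}\label{eq:small}
\sum_{i<n}(h_i/\bar t_i)^{3/2}\lesssim1.
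\end{equation}

The next lemma says that $\Gamma_r$ is, on average over all scales, close to a slowly varying projection.

\begin{lemma}\label{lem:budget}
There is a measure $\bb$ on $[0,S]$ with total mass $\lesssim d$ such that, for all $s\le r$ in $\T$,
\[
\|\Gamma_r^{1/2}(I-\Gamma_s)\|_2^2\lesssim\bb([1-4\bar s,\,r]).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the drift of $\Gamma$.} We claim that, for $s\le t$ in $\T$,
\begin{equation}\label{eq:drift}
\E[\Gamma_t-\Gamma_s\mid\F_s]=\E\Big[\int_{[s,t)}(H_q\Gamma_q+R_q)\,\mm(\mathrm dq)\Bigm|\F_s\Big],\qquad\|R_q\|_F\le\sqrt d\,\rho(q),
\end{equation}
where $R$ is adapted and $\rho(q):=C\big(L^*(q)+g(q)^{1/2}\bar q^{-3/2}\big)$ with $C\ge1$. On the intervals of $\T$, this follows from $\mathcal G\Gamma=-A\Gamma=H\Gamma-L^*\Gamma$.

Consider a gap $(q,q+g)$, and let $\|\cdot\|$ denote the $L^2$-norm conditional on $\F_q$. On the gap, $\bar r\ge\bar q/2$ by \eqref{eq:double}. So $\|w_r\|\lesssim\sqrt{dg}/\bar q$ by \eqref{eq:w}, and Lemma \ref{lem:third} gives
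\[
\|\partial_{w_r}\Gamma_r\|\lesssim\sqrt{dg}\,\bar q^{-3/2},\qquad\sum_{k=1}^d\|\partial_{x_k}\Gamma_r\|_F^2\lesssim d/\bar q.
\]
Since also $\|A_r\Gamma_r\|_F\lesssim\sqrt d/\bar q$ and $g\le\bar q$, formula \eqref{eq:ito} with $G=\Gamma$ yields $\|\Gamma_r-\Gamma_q\|\lesssim\sqrt{dg/\bar q}$. From $-A_r\Gamma_r=(\Gamma_r-\Gamma_r^2)/\bar r$ we then obtain $\|A_r\Gamma_r-A_q\Gamma_q\|\lesssim\sqrt{dg}\,\bar q^{-3/2}$. Using \eqref{eq:ito} once more,
\[
\big\|\E[\Gamma_{q+g}-\Gamma_q\mid\F_q]+gA_q\Gamma_q\big\|_F\lesssim g\sqrt{dg}\,\bar q^{-3/2}.
\]
This proves \eqref{eq:drift}. By \eqref{eq:Lstar}, \eqref{eq:m}, \eqref{eq:double} and \eqref{eq:small}, $\int\rho\dd\mm\lesssim1$.

\emph{Step 2: the measure.} Put $\phi(q):=\E\Tr(H_q\Gamma_q)+d\rho(q)$. Let $\bb$ be the measure $\phi\,\mm$ plus an atom of mass $d$ at $0$. Taking traces in \eqref{eq:drift} with $s=0$ and $t=S$ shows that $\bb$ has mass $\lesssim d$. Since $H_q\Gamma_q\succeq0$, \eqref{eq:drift} also gives
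\begin{equation}\label{eq:test}
|\E\langle Q,\Gamma_t-\Gamma_s\rangle|\le\bb([s,t))
\end{equation}
for every $\F_s$-measurable matrix $Q$ with $\|Q\|_{op}\le1$.

\emph{Step 3: the estimate.} If $4\bar s\ge1$, the claim follows from the atom at $0$. Let $4\bar s<1$. By \eqref{eq:test},
\[
\|\Gamma_r^{1/2}(I-\Gamma_s)\|_2^2=\E\langle(I-\Gamma_s)^2,\Gamma_r\rangle\le\E\Tr[\Gamma_s(I-\Gamma_s)^2]+C\bb([s,r)).
\]
Let $\psi(\Gamma):=\Tr(\Gamma-\Gamma^2)$. Each eigenvalue $x$ of $\Gamma_s$ lies in $[0,1+\bar sL^*(s)]$, so $x(1-x)^2-x(1-x)=x^2(x-1)\le C\bar sL^*(s)$. For $q\in\T$ with $q<s$, we have $\bar sL^*(s)\le\bar qL^*(q)\le\bar q\rho(q)$, and
\[
\psi(\Gamma_s)\le\psi(\Gamma_q)+\langle I-2\Gamma_q,\Gamma_s-\Gamma_q\rangle,\qquad
\psi(\Gamma_q)=-\bar q\Tr(A_q\Gamma_q)\le\bar q\Tr(H_q\Gamma_q),
\]
where the first inequality is the concavity of $\psi$. With \eqref{eq:test}, these bounds give
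\[
\E\Tr[\Gamma_s(I-\Gamma_s)^2]\lesssim\bar q\,\phi(q)+\bb([q,s)).
\]
Average over $q\in[1-4\bar s,s)$ with respect to $\mm$. On this interval $\bar q\le4\bar s$. Its $\mm$-measure is at least $\bar s$, because by \eqref{eq:double} it contains $\underline t$ for every $t\in[1-2\bar s,s)$. The average of the right-hand side is therefore $\lesssim\bb([1-4\bar s,s))$.
\end{proof}

The matrix $M_i$ carries a factor $I-\Gamma_{s_i}$. We now extract a factor $\Gamma_r^{1/2}$ from the Hessian $Z_{t_{i+1}}$, so that Lemma \ref{lem:budget} applies.

\begin{lemma}\label{lem:local}
For $i<n$,
\[
\bar t_i^{\,2}\,|\E\langle M_i,Z_{t_{i+1}}\rangle|\lesssim\bar S\sqrt d\sup_x\|\nabla^2\varphi(x)\|_F+\int_{[t_{i+1},S)}\bb([1-4\bar s_i,\,r])^{1/2}c(r)\,\mm(\mathrm dr).
\]
\end{lemma}
\begin{proof}
Write $t=t_{i+1}$ and $\omega(r):=\bb([1-4\bar s_i,r])^{1/2}$, a non-decreasing function. The symmetric matrix
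\[
Q:=\bar s_iM_i=(\Gamma_{s_i}-I)\big(I+\tfrac12\theta h_iA_{s_i}\big)
\]
satisfies $\|Q\|_{op}\lesssim1$. By Lemma \ref{lem:budget}, $\|\Gamma_r^{1/2}Q\|_2\lesssim\omega(r)$ for $r\ge t$ in $\T$.

On the intervals of $\T$, the function $q\mapsto\bar qJ_{q,r}$ has derivative $-J_{q,r}\Gamma_q$. Across a gap, its increment is $(\bar q-g)J_{q+g,r}-\bar qJ_{q+g,r}B_q=-gJ_{q+g,r}\Gamma_q$. Thus
\begin{equation}\label{eq:J}
\bar tJ_{t,r}=\bar rI+\int_{[t,r)}J_{q+g(q),r}\Gamma_q\,\mm(\mathrm dq).
\end{equation}
Since $\mm([t,r))\le\bar t$ and the matrices $J$ and $\Gamma$ are bounded in operator norm, Minkowski's inequality gives
\begin{equation}\label{eq:JQ}
\|J_{t,r}Q\Gamma_r^{1/2}\|_2+\|\Gamma_r^{1/2}J_{t,r}Q\|_2\lesssim\omega(r).
\end{equation}

Next, transpose \eqref{eq:J} with $r=S$, apply it to $p_S$ and take conditional expectations:
\[
\bar t\,p_t=\E\Big[\bar Sp_S+\int_{[t,S)}\Gamma_rp_r^+\,\mm(\mathrm dr)\Bigm|\F_t\Big].
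\]
This holds for the process started from any point at time $t$, so we may differentiate in that point. As a function of $X_r^\theta$, the vector $p_r^+$ has Jacobian $Z_r^+B_r$. Hence
\[
\bar t\,Z_t=\E\Big[\bar SZ_SJ_{t,S}+\int_{[t,S)}\big(\partial_{p_r^+}\Gamma_r+\Gamma_rZ_r^+B_r\big)J_{t,r}\,\mm(\mathrm dr)\Bigm|\F_t\Big].
\]
Pair this with $Q$ and take expectations. The boundary term gives the first term in the lemma. By Lemma \ref{lem:third} with $M=J_{t,r}Q$ and by \eqref{eq:JQ},
\[
\E\big|\Tr\big(Q\,(\partial_{p_r^+}\Gamma_r)J_{t,r}\big)\big|\lesssim\omega(r)\|H_r^{1/2}p_r^+\|_2.
\]
Also,
\[
\E\big|\Tr\big(Q\Gamma_rZ_r^+B_rJ_{t,r}\big)\big|\lesssim\|Q\Gamma_r^{1/2}\|_2\|Z_r^+\|_2\lesssim\omega(r)\|Z_r^+\|_2.
\]
Finally, $\bar s_i\bar t_{i+1}\ge\bar t_i^{\,2}/4$ by \eqref{eq:double}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:aim}]
Put $b_j:=\bb(\mathcal B_j)^{1/2}$, with $b_j:=0$ for $j<0$, and $c_l:=(\int_{\mathcal B_l}c^2\dd\mm)^{1/2}$. By Lemmas \ref{lem:budget} and \ref{lem:energy},
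\[
\sum_jb_j^2\lesssim d,\qquad\sum_lc_l^2\lesssim\|p_S\|_2^2.
\]
If $t_i\in\mathcal B_k$ and $r\in\mathcal B_l$ with $r\ge t_{i+1}$, then $l\ge k$ and $\bb([1-4\bar s_i,r])^{1/2}\le\sum_{j=k-2}^lb_j$. Moreover, $\int_{\mathcal B_l}c\dd\mm\le2^{-l/2}c_l$. Hence Lemmas \ref{lem:deriv} and \ref{lem:local} and \eqref{eq:block} give
\[
\Big|\frac{\mathrm d}{\mathrm d\theta}\E\varphi(X_S^\theta)\Big|\lesssim N\bar S\sqrt d\sup_x\|\nabla^2\varphi(x)\|_F+\D\sum_{k\ge0}\sum_{l\ge k}\sum_{j=k-2}^l2^{-(l-k)/2}b_jc_l.
\]
For fixed $l-k$ and $j-k$, apply the Cauchy--Schwarz inequality to the sum over $k$. The triple sum is then at most
\[
\sum_{a\ge0}(a+3)2^{-a/2}\Big(\sum_jb_j^2\Big)^{1/2}\Big(\sum_lc_l^2\Big)^{1/2}\lesssim\sqrt d\,\|\nabla\varphi(X_S^\theta)\|_2.
\]
Integrate in $\theta$ and let $S\uparrow1$ with $\varphi$ fixed. The boundary term vanishes, and $X_S^\theta\to X_1^\theta$ almost surely. So the laws of $X_1^\theta$ satisfy the hypothesis of Lemma \ref{lem:dual} with $K\lesssim\sqrt d\,\D$. This proves \eqref{eq:aim} and Theorem \ref{thm:one}.
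\end{proof}

\appendix
\section{Appendix: Additional proofs}\label{sec:app}

\subsection{Proof of Theorem \ref{thm:lb}}\label{pr:lb}

With exact scores and $\hat\mu=\mu$, the law of $\Y_N$ is $\nu_N$.

(a) For a product target the sampler acts independently on the coordinates, and $\W_2^2$ is additive over products. It thus suffices to treat $d=1$. Let $j$ attain the maximum defining $\D=\D_{1/2}$, and put $\omega:=\bar t_j^{-1/2}\ge1$. For $0<\kappa\le1/2$, take
\[
P^*(\mathrm dy)\propto(1+\kappa\omega^{-2}\cos\omega y)\,e^{-y^2/2}\dd y.
\]
With $a_t:=e^{-\omega^2\bar t/2}$, we have $F(t,x)\propto1+\kappa\omega^{-2}a_t\cos\omega x$. Hence
\[
|v|\le2\kappa a_t/\omega,\qquad|A(t,x)+\kappa a_t\cos\omega x|\le6\kappa^2a_t.
\]
So \eqref{eq:two} holds with the constant $4\kappa\le2$, and all constants $C$ below are universal. The drift is smooth up to $t=1$ with bounded derivatives. We apply Section \ref{sec:interp} with $n=N$, $S=1$ and the $1$-Lipschitz function $\varphi(x)=\omega^{-1}\cos\omega x$.

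The increments of $X^\theta$ and $W$ differ by at most $2\kappa/\omega$. Therefore
\[
|\tilde Z_s+\omega a_s\cos\omega X_s^\theta|\le2\kappa\omega,\qquad
\E\cos^2\omega X_s^\theta\ge\E\cos^2\omega W_s-2\kappa\ge\tfrac12-2\kappa.
\]
Lemma \ref{lem:mart} gives $\|Z_s^+-\tilde Z_s\|_2\le C\kappa\le C\kappa\omega$. Also, $|M_i+\kappa a_{s_i}\cos\omega X^\theta_{s_i}|\le C\kappa^2a_{s_i}$. Consequently,
\[
\E[M_iZ_{t_{i+1}}]=\E[M_iZ^+_{s_i}]\ge\kappa\omega\big(\tfrac12a_{s_i}^2-C\kappa a_{s_i}\big).
\]
For $i\ge j$ we have $a_{s_i}^2\ge1/e$, and $\sum_{i\ge j}h_i^2=\D/\omega$. On the other hand, \eqref{eq:tail} gives $\theta\sum_{i:\bar s_i\le x}h_i^2\le\D\sqrt x$ for all $x>0$, so that
\[
\theta\sum_ih_i^2a_{s_i}\le\int_0^\infty\frac{\omega^2}2e^{-\omega^2x/2}\,\D\sqrt x\dd x\le\frac{C\D}\omega.
\]
Integrating the identity of Lemma \ref{lem:deriv} over $\theta$, we find
\[
\W_2(\nu_N,P^*)\ge P^*\varphi-\nu_N\varphi\ge\kappa\D\Big(\frac1{4e}-C\kappa\Big).
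\]
Choose $\kappa=c_0(L\wedge1)$ with a sufficiently small universal $c_0\le1/4$.

(b) We use the Gaussian computation of \cite[Proposition 3.1]{Ko26}, with a variance adapted to the schedule. For $P^*=N(0,\sigma^2I)$, we have $v(t,x)=(\sigma^2-1)x/\chi(t)$, where $\chi(t):=\bar t+\sigma^2t$. Write $\chi_i=\chi(t_i)$. The $i$-th Euler step multiplies $x$ by $\chi_{i+1}/\chi_i$ before adding noise. Hence $\nu_N=N(0,\hat\sigma^2I)$ with $\hat\sigma^2=\sigma^4\sum_ih_i/\chi_{i+1}^2$. Since $\sum_ih_i/(\chi_i\chi_{i+1})=\int_0^1\chi^{-2}=\sigma^{-2}$,
\begin{equation}\label{eq:gauss}
\hat\sigma^2-\sigma^2=\sigma^4(1-\sigma^2)\sum_{i=-1}^{N-1}\frac{h_i^2}{\chi_i\chi_{i+1}^2}.
\end{equation}
Let $j$ attain the maximum defining $\D_{3/2}$ and take $\sigma^2=\bar t_j/2\le1/2$. Then $A\preceq0$, and $\chi_i\le3\sigma^2$ for $i\ge j$. So $\hat\sigma^2\ge\sigma^2(1+x)$ with $x:=\sum_{i\ge j}h_i^2/(54\sigma^4)\le1$, and
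\[
\W_2(\nu_N,P^*)=\sqrt d(\hat\sigma-\sigma)\ge\frac{\sqrt d\,\sigma x}3=\frac{2^{3/2}}{162}\sqrt d\,\D_{3/2}\ge\frac{\sqrt d\,\D_{3/2}}{60}.
\]

(c) Here $v\equiv\mu$. Choose a unit vector $a$ with $\hat\mu-\mu=|\hat\mu-\mu|a$, and set $\mathsf s_i=\nabla\log\pi_{t_i}+\varepsilon_ia$. The recursion in the proof of Lemma \ref{lem:strong} gives $\Y_N\sim N(\mu+\mathcal Ea,I)$.\qed

\subsection{Proof of Proposition \ref{prop:sch}}\label{pr:sch}

(a) The first inequality is immediate. For the second, take $j=-1$ and use $\sum_{i\ge-1}h_i=1$.

(b) For $j\ge0$ we have $\sum_{i\ge j}h_i^2\le\eta\bar t_j^{\gamma-1/2}\sum_{i\ge j}h_i=\eta\bar t_j^\gamma$. The index $j=-1$ adds $t_0^2$.

(c) As $h_i=\beta t_{i+1}\le\beta$ and $h_i\le\bar t_i$, we also have $h_i\le\sqrt{\beta\bar t_i}$. The upper bounds follow from (b). The index $j=-1$ gives $\D_\gamma\ge t_0^2+\beta(1-t_0^2)/2$, and $j=N-1$ gives $\D_{3/2}\ge\sqrt\beta$. These imply the lower bounds.

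(d) Write $t_i=\sin^2\alpha_i$ with $\alpha_i\in[0,\pi/2]$. Then $\alpha_{i+1}-\alpha_i\le\pi/(2N)$, so
\[
h_i=\cos^2\alpha_i-\cos^2\alpha_{i+1}\le2(\alpha_{i+1}-\alpha_i)\cos\alpha_i\le\frac\pi N\sqrt{\bar t_i}.
\]
Since $t_0^2\le\sin\alpha_1\le\pi/(2N)$, part (b) gives $\D_{3/2}\le3\pi/(2N)\le5/N$ for zero offset.\qed

\subsection{Proof of Corollary \ref{cor:es}}\label{pr:es}

We have $\mathcal S_t\mathcal S_{t_N}P^*=\mathcal S_{tt_N}P^*$, with the convention $\mathcal S_1P^*=P^*$. So \eqref{eq:ddpm} is the sampler without early stopping for the target $\mathcal S_{t_N}P^*$, the grid $t_i/t_N$ and the initial vector $\sqrt{t_N}\hat\mu$. This target satisfies \eqref{eq:one} with the same $L$, and $\mathcal E$ is replaced by $\mathcal E/\sqrt{t_N}\le\sqrt2\,\mathcal E$.

For $j\ge0$ and $x:=t_N-t_j$,
\[
\sum_{i\ge j}h_i^2\le x\min\{x,\eta\sqrt{x+\delta}\}\le x^{3/2}(\sqrt\delta+\sqrt2\,\eta),
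\]
as one sees by separating the cases $x\le\delta$ and $x>\delta$. Since $t_N\ge1/2$, the rescaled grid has $\D_{3/2}\lesssim t_0^2+\eta+\sqrt\delta$. Theorem \ref{thm:one} now bounds $\W_2(\Y_N,\mathcal S_{t_N}P^*)$. Finally, $P^*$ has covariance $\Gamma(0,0)\preceq(1+\Lambda)I$, so the coupling in the definition of $\mathcal S_{t_N}$ gives
\[
\W_2(\mathcal S_{t_N}P^*,P^*)\le\delta\big(|\mu|+\sqrt{(1+\Lambda)d}\big)+\sqrt{d\delta}.
\]
The corollary follows by the triangle inequality.\qed

\end{document}
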